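# Sharp Converses for Convex Recovery From Corrupted Sub-Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu proved that convex programs separate a structured signal from structured corruption once the number $m$ of sub-Gaussian measurements exceeds a multiple of $\omega_f^2+\omega_g^2$, where $\omega_f,\omega_g$ are the Gaussian widths of the two tangent cones. This paper asks how much better the most favorable sub-Gaussian ensemble can do. For $s\ge C\log n$ sparse corruptions penalized by the $\ell_1$ norm, the threshold is $m-s=\sqrt s\,\omega_f$, provided $s$ and $\omega_f$ are large. Below $1-\varepsilon$ times this value, all their procedures fail for every ensemble and every signal norm. Above $1+\varepsilon$ times this value, an explicit norm and a tailored ensemble with sub-Gaussian constant $O(\varepsilon^{-1/2})$ give exact recovery. For a general corruption norm with well-spread subgradients and $\omega_g\le\sqrt m/2$, the largest recoverable $\omega_f$ is governed, up to constants depending on the sub-Gaussian norm, by the width of the normal cone truncated on a random set of coordinates. The main tool is a two-sided Chevet-type inequality, uniform over all weight vectors, in which each row carries a latent covariance matrix.

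## I. Introduction

In corrupted sensing, one wishes to recover a signal $x^\star\in\mathbb R^n$ and a corruption $v^\star\in\mathbb R^m$ from
$$y=\Phi x^\star+v^\star+z,\qquad \|z\|_2\le\delta. \tag{1}$$
Given structure-promoting norms $f$ and $g$, Chen and Liu [1] analyze the constrained procedures
$$\min f(x)\quad\text{s.t. } g(v)\le g(v^\star),\ \|y-\Phi x-v\|_2\le\delta, \tag{2}$$
$$\min g(v)\quad\text{s.t. } f(x)\le f(x^\star),\ \|y-\Phi x-v\|_2\le\delta, \tag{3}$$
and the partially and fully penalized procedures
$$\min f(x)+\lambda g(v)\quad\text{s.t. } \|y-\Phi x-v\|_2\le\delta, \tag{4}$$
$$\min \tfrac12\|y-\Phi x-v\|_2^2+\tau_1f(x)+\tau_2g(v). \tag{5}$$
For rows with sub-Gaussian constant $K$, they show that (2) and (3) are stable when
$$m\gtrsim K^4(\omega_f^2+\omega_g^2), \tag{6}$$
with analogous guarantees for (4) and (5).

For Gaussian matrices, (6) has the right order. The sub-Gaussian class is much larger, however. It allows a constant fraction of the rows to be aligned with the signal, and without corruption a few such rows can suffice however large $\omega_f$ is. We study whether this advantage survives corruption.

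### A. Contribution

We keep the model of [1]. Thus $\Phi=A/\sqrt m$, where the rows $X_1,\dots,X_m$ of $A$ are independent, centered and isotropic, with $\|X_i\|_{\psi_2}\le K$. We call $A$ a *$K$-ensemble*. The vectors $x^\star,v^\star$ are fixed and nonzero, and the law of $A$ may depend on them.

- **General corruption.** Under a spreading condition on $\partial g(v^\star)$, we prove a converse for every $K$-ensemble and every $f$, in terms of a truncated normal cone (Theorem 2). When $\omega_g\le\sqrt m/2$, an example matches it with constant probability, up to constants in the width and in the truncation density (Corollary 1).

- **Sparse corruption.** For $g=\|\cdot\|_1$ and $s\gtrsim\log n$, the best-case threshold is $m=s+\sqrt s\,\omega_f$, with a constant that is sharp as $K\to\infty$ (Theorem 4). Hence the term $\omega_f^2$ in (6) is necessary for every ensemble when a constant fraction of the measurements is corrupted. It can be improved polynomially when $s$ is much smaller.

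- **Stability and tuning.** In the same sparse setting, an $O(\delta)$ error bound for (3) requires $m\gtrsim\omega_f^2$ for every ensemble (Theorem 5). Also, with the parameter recommended in [1], procedure (4) can need polynomially more measurements than (2) and (3).

These converses concern procedures (2)–(5), not arbitrary decoders. The matching ensembles are tailored to the signal, so they mark the limits of the model and are not proposed as practical designs.

### B. Related Work

*1) Sufficient conditions:* Foygel and Mackey [2] treat Gaussian matrices. The analysis of [1] builds on the matrix deviation inequality of [3], whose dependence on $K$ was later optimized in [4].

*2) Converses:* Sharp failure thresholds are known for random orthogonal matrices [5] and for Gaussian matrices [6], [7]. Oymak and Tropp [8] prove universality for matrices with independent entries, with applications to decoding under sparse errors and to demixing with two random matrices. We know of no earlier converse for general norms that covers the whole model of [1], in which the coordinates of a row may be dependent.

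*3) Gaussian comparison:* We rely on van Handel's convex-order form [9] of Talagrand's comparison theorem, and on the log-concave coupling of Hua, Song and Tudose [10]. As in [10], we combine this coupling with Caffarelli's theorem [11]. The Stein kernel we use is standard [12]. Averaging random covariance processes to approximate a sum by a Gaussian appears in [13], and [14] compares sums of conditionally log-concave vectors with Gaussians. Those results concern a fixed sum, whereas we must handle weights chosen after the matrix is drawn. The closest uniform result is that of Bartl and Mendelson [15], who assume independent coordinates and restrict the weights to a well-positioned subspace.

### C. Organization

Section II collects preliminaries. Section III states the two-sided inequality, and Section IV derives the converses and the matching examples. Section V concludes. The inequality is proved in the appendices.

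## II. Preliminaries

Throughout, $G$ is a standard Gaussian vector, $\mathbb B_2^n$ is the Euclidean unit ball, and $\ell=\log(2n)$. The constants $C,c$ are absolute, and $C_K,c_{K,\varepsilon}$, etc. depend only on their subscripts. For $J\subset[m]$, the vector $w_J$ equals $w$ on $J$ and vanishes elsewhere. A *$p$-random set* contains each index independently with probability $p$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

### A. Convex Geometry

For a nonempty set $T$, let $h_T(u)=\sup_{a\in T}\langle u,a\rangle$ and $\omega(T)=\mathbb E h_T(G)$. Let $\mathcal T_f,\mathcal T_g$ be the cones of descent directions of $f$ at $x^\star$ and of $g$ at $v^\star$. Put
$$\omega_f=\omega(\mathcal T_f\cap\mathbb B_2^n),\qquad \omega_g=\omega(\mathcal T_g\cap\mathbb B_2^m).$$
These differ by at most one from the spherical widths in [1]. The normal cone $\mathcal N_g=\{tw:t\ge0,\ w\in\partial g(v^\star)\}$ is the polar of $\mathcal T_g$.

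Call a pair $(x,v)$ *dominated* if some $(a,b)$ with $\Phi a+b=0$ satisfies $f(x+a)<f(x)$ and $g(v+b)<g(v)$. Dominated pairs form an open set, and none of them solves any of (2)–(5). So if the truth $(x^\star,v^\star)$ is dominated, it has a neighborhood that no output ever enters. This holds for all data and all positive regularization parameters, including data-dependent ones.

**Lemma 1.** *Let $T=\overline{\mathcal T_f}\cap\mathbb B_2^n$. If $h_T(A^\top w)>0$ for every $w\in\partial g(v^\star)$, then the truth is dominated.*

*Proof.* By the minimax theorem, some $a\in T$ has $\min_{w\in\partial g(v^\star)}\langle w,Aa\rangle>0$. This remains true when $a$ is replaced by $a-\eta x^\star$ with small $\eta>0$, and then $f'(x^\star;a)<0$. For $b=-\Phi a$ we have $g'(v^\star;b)=\max_{w\in\partial g(v^\star)}\langle w,b\rangle<0$. A small multiple of $(a,b)$ therefore dominates. ∎

### B. High-Dimensional Probability

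**Fact 1** ([9, Theorem 1.1]). *If $X$ is centered and $\|X\|_{\psi_2}\le K$, then $\mathbb EF(X)\le\mathbb EF(CKG)$ for every convex $F:\mathbb R^n\to\mathbb R$.*

We fix $\kappa=C_0K\ge1$ so that Fact 1 holds with $\kappa/2$ in place of $CK$.

**Fact 2** ([10, Proposition 3.3] and [11]). *Let $X$ be finitely supported, with $\mathbb EF(X)\le\mathbb EF(\kappa G/2)$ for all convex $F$. Then $X$ can be coupled with $N\sim N(0,\kappa^2I)$ so that $\mathbb E[N\mid X]=X$ and each conditional law of $N$ has a log-concave density with respect to $N(0,\kappa^2I)$. Each such law is the image of $N(0,I)$ under a $\kappa$-Lipschitz map.*

**Fact 3** (Matrix Hoeffding inequality [16, Theorem 1.3]). *For independent centered symmetric $n\times n$ matrices with $\|H_i\|\le b_i$,*
$$\mathbb P\Big\{\Big\|\sum_iH_i\Big\|\ge u\Big\}\le2n\exp\Big(-\frac{u^2}{8\sum_ib_i^2}\Big).$$
*Consequently $\mathbb E\|\sum_iH_i\|\le C(\ell\sum_ib_i^2)^{1/2}$.*

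**Fact 4** ([3]). *For a $K$-ensemble, a nonempty $T\subset\mathbb B_2^n$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$\sup_{a\in T}\|Aa\|_2\le\sqrt m+CK^2(\omega(T)+1+t).$$

## III. A Two-Sided Chevet-Type Inequality

The Chevet-type inequality in [1, Lemma 4] bounds $h_T(A^\top w)$ from above for a fixed $w$. Lemma 1 calls for a lower bound that holds for all $w$ at once. Such a bound cannot be a multiple of $\|w\|_2\,\omega(T)$, since half of the rows may vanish and $w$ may be supported on them. The correct comparison assigns a random covariance to each row.

**Theorem 1.** *Every $K$-ensemble can be realized together with random matrices $D_1,\dots,D_m$ such that the pairs $(X_i,D_i)$ are independent,*
$$0\preceq D_i\preceq\kappa^2I,\qquad \mathbb ED_i=I,$$
*and the following hold for every nonempty $T\subset\mathbb B_2^n$, $\varepsilon\in(0,1)$ and $t\ge0$. Write $M_w=\sum_iw_i^2D_i$.*

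*(a) With probability at least $1-e^{-t^2}$, all $w\in\mathbb R^m$ satisfy*
$$\big|h_T(A^\top w)-\omega(M_w^{1/2}T)\big|\le\varepsilon\,\omega(T)\|w\|_2+C_{K,\varepsilon}\Big[(\sqrt m+t)\|w\|_2+\omega(T)\sqrt\ell\,\|w\|_\infty\Big]. \tag{7}$$

*(b) If $w$ is fixed and $\|w\|_2^2\ge C_{K,\varepsilon}(\ell+t^2)\|w\|_\infty^2$, then with probability at least $1-e^{-t^2}$,*
$$\big|h_T(A^\top w)-\omega(T)\|w\|_2\big|\le\big[\varepsilon\,\omega(T)+C_{K,\varepsilon}(1+t)\big]\|w\|_2. \tag{8}$$

*Proof.* See Appendices A and B. ∎

*Remark 1.* The matrices $D_i$ do not depend on $T$. For Gaussian rows and $D_i=I$, inequality (7) is a form of the Dvoretzky–Milman theorem. The $\ell_\infty$ term is needed for Bernoulli rows when $T$ is the $\ell_1$ ball and $w$ is a coordinate vector, an obstruction discussed in [15].

## IV. Limits of Recovery From Corrupted Sub-Gaussian Measurements

### A. A Converse for General Corruption Norms

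Theorem 1 implies that a random fraction of order $K^{-2}$ of the rows acts on $\mathcal T_f$ at least as strongly as Gaussian rows, up to a constant. A dual certificate $w\in\mathcal N_g$ pays in proportion to $\omega_f$ for the weight it places on these rows. This leads to the *truncated normal cone*
$$\mathcal W_J=\{w\in\mathcal N_g:\|w_J\|_2\le1\}.$$
This set shrinks as $J$ grows. It may be unbounded, in which case $\omega(\mathcal W_J)=\infty$. We use the spreading condition
$$\sup_{w\in\mathcal W_J}\|w\|_\infty\le c_K/\sqrt\ell, \tag{9}$$
where $c_K$ is a sufficiently small constant.

**Theorem 2 (General Converse).** *Let $J$ be $p$-random with $p=1/(4\kappa^2)$, and let $\Lambda>0$. Let $q$ be the probability that $\omega(\mathcal W_J)>\Lambda$ or that (9) fails. For every $K$-ensemble and every norm $f$,*
$$\mathbb P\{\text{the truth is not dominated}\}\le q+C_K\frac{\Lambda+\sqrt m}{\omega_f}.$$

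*Proof.* Write $T=\overline{\mathcal T_f}\cap\mathbb B_2^n$, $h=h_T$ and $\omega=\omega_f$. We may assume that $\omega/\sqrt m$ exceeds a large constant depending on $K$. Call $J$ *good* if $\omega(\mathcal W_J)\le\Lambda$ and (9) holds.

**Step 1: Selecting rows.** Let $a(G)=\nabla h(G)\in T$, which is defined almost surely, and let $U=\mathbb E[a(G)G^\top]$. This is the Hessian at zero of the convex function $u\mapsto\mathbb Eh(u+G)$. Hence $U\succeq0$, and $\operatorname{tr}U=\mathbb Eh(G)=\omega$.

The variables $d_i=\langle U,D_i\rangle/\omega$ lie in $[0,\kappa^2]$ and have mean one, so $\mathbb P\{d_i\ge1/2\}\ge2p$. Independent thinning gives a $2p$-random set $Q$ on which $d_i\ge1/2$. Keeping each element of $Q$ with probability $1/2$ gives a $p$-random set $J\subset Q$. The data attached to different rows remain independent.

**Step 2: Controlling the other rows.** For $B\subset[m]$, define
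$$\varphi_B(a)=\sup_{w\in\mathcal W_B}\Big(-\sum_{i\notin B}w_i\langle X_i,a\rangle\Big),\qquad T_B=\Big\{a\in T:\varphi_B(a)\le\frac{\omega}{8\kappa}\Big\}.$$
The set $T_B$ contains $0$ and depends only on the rows outside $B$.

Fix $a\in T$. Put $\zeta_i=-\chi_i\langle X_i,a\rangle$, where $\chi_i$ equals $1$ off $Q$, $2$ on $Q\setminus J$, and $0$ on $J$. Averaging over the last coin shows that $\mathbb E\zeta_i=0$. Since $\zeta_i$ vanishes when $i\in J$, also $\mathbb E[\zeta_i\mid i\notin J]=0$. As $\mathbb P\{i\notin J\}\ge3/4$, the coordinates of $\zeta$ are, given $J$, independent, centered and $CK$-sub-Gaussian.

For $w\in\mathcal W_Q\subset\mathcal W_J$, the expression in the definition of $\varphi_Q(a)$ equals $\langle\zeta,w\rangle-\langle\zeta,w_Q\rangle$. Thus $\varphi_Q(a)\le h_{\mathcal W_J}(\zeta)+\|\zeta\|_2$. For good $J$, Fact 1 gives
$$\mathbb E[\varphi_Q(a)\mid J]\le CK(\Lambda+\sqrt m).$$
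Apply this to $a=a(G)$, with $G$ independent of the rows, and use Markov's inequality twice. Outside an event of probability $q+C_K(\Lambda+\sqrt m)/\omega$, the set $J$ is good and
$$\beta:=\mathbb P_G\{a(G)\notin T_Q\}\le\frac1{128\kappa^4}. \tag{10}$$

**Step 3: The Gaussian lower bound.** Let $u$ be a unit vector supported on $Q$, and let $M=M_u$. Then $M\preceq\kappa^2I$, so $M^{1/2}\succeq M/\kappa$. Moreover $\langle U,M\rangle\ge\omega/2$. Jensen's and Poincaré's inequalities give
$$\mathbb E_Gh(M^{1/2}G)^2\le\kappa^2(\omega^2+1)\le2\kappa^2\omega^2.$$
Using $0\in T_Q$, the Cauchy–Schwarz inequality and (10), we obtain
$$\begin{aligned}\omega(M^{1/2}T_Q)&\ge\mathbb E_G\big[\langle a(G),M^{1/2}G\rangle\mathbf 1\{a(G)\in T_Q\}\big]\\&\ge\langle U,M^{1/2}\rangle-\kappa\omega\sqrt{2\beta}\ \ge\ \frac{3\omega}{8\kappa}.\end{aligned}\tag{11}$$

**Step 4: Transfer to the ensemble.** For each fixed $B$, condition on the rows outside $B$. Apply (7) to $T_B$ and to vectors supported on $B$, with $\varepsilon=1/(16\kappa)$ and $t^2=m+\omega$. The conclusion holds for all $B$, and hence for $B=Q$, except with probability $2^me^{-m-\omega}\le1/\omega$.

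Take $w\in\partial g(v^\star)$. It is nonzero and $\mathcal W_J$ is bounded, so $w_J\ne0$. Rescale it so that $\|w_Q\|_2=1$. Then $w\in\mathcal W_Q\subset\mathcal W_J$. By (9) and our assumption on $\omega/\sqrt m$, each of the three error terms in (7), evaluated at $w_Q$, is at most $\omega/(16\kappa)$. The definition of $T_Q$ and (11) now yield
$$h(A^\top w)\ge h_{T_Q}(A^\top w_Q)-\frac\omega{8\kappa}\ge\frac{3\omega}{8\kappa}-\frac{3\omega}{16\kappa}-\frac{\omega}{8\kappa}>0.$$
Lemma 1 completes the proof. ∎

### B. A Matching Ensemble

Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{n-1}$. For $0<\theta\le1$, let
$$f(x)=|x_0|+\theta^{-1}\|x'\|_2,\qquad x^\star=(1,0). \tag{12}$$
Then $\mathcal T_f=\{a:\|a'\|_2\le-\theta a_0\}$. Let $G'$ be standard Gaussian in $\mathbb R^{n-1}$, and put $\mu=\mathbb E\|G'\|_2$. We have
$$\theta\mu/\sqrt{1+\theta^2}\le\omega_f\le\theta\mu+1. \tag{13}$$
The lower bound comes from the direction $(-1,\theta G'/\|G'\|_2)$. The upper bound holds because $|a_0|\le1$ and $\|a'\|_2\le\theta$ on $\mathcal T_f\cap\mathbb B_2^n$.

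Let $J$ be $p$-random, let the $G_i$ be copies of $G'$, and let the $\xi_i$ be either standard normal variables or random signs, all independent. The rows
$$X_i=\big(\xi_i,\ p^{-1/2}\mathbf 1\{i\in J\}G_i\big) \tag{14}$$
form a $K$-ensemble with $K=C/\sqrt p$.

**Lemma 2.** *Suppose that some $w\in\mathcal N_g$ satisfies*
$$\Delta:=\langle\xi,w\rangle-\theta p^{-1/2}\Big\|\sum_{i\in J}w_iG_i\Big\|_2>0.$$
*Then every solution of (2) or (3) obeys $\|\hat x-x^\star\|_2\le3\delta\sqrt m\,\|w\|_2/\Delta$. If $\delta=0$, both signal and corruption are recovered exactly.*

*Proof.* The error $(a,b)$ lies in $\mathcal T_f\times\mathcal T_g$ and satisfies $\|\Phi a+b\|_2\le2\delta$. Since $\langle w,b\rangle\le0$,
$$2\delta\sqrt m\,\|w\|_2\ge-\langle w,Aa\rangle\ge\Delta|a_0|\ge\Delta\|a\|_2/\sqrt2.$$
If $\delta=0$, then $a=0$ and hence $b=0$. ∎

**Theorem 3 (Attainability).** *Let $g$ be any norm. Take (12) and (14) with normal $\xi_i$. If $\delta=0$ and $\omega_f\le\sqrt p\,\Lambda/60$, then (2) and (3) recover the truth with probability at least $\frac14\mathbb P\{\omega(\mathcal W_J)\ge\Lambda\}$.*

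*Proof.* Condition on a set $J$ with $\omega(\mathcal W_J)\ge\Lambda$. If $\mathcal W_J$ contains a vector $w$ of norm greater than $\Lambda/4$, then $\langle\xi,w\rangle>\Lambda/10$ with probability at least $1/3$. Otherwise $h_{\mathcal W_J}(\xi)$ has variance at most $\Lambda^2/16$, so it exceeds $\Lambda/2$ with probability at least $3/4$.

In both cases, with probability at least $1/3$ we can choose $w\in\mathcal W_J$ with $\langle\xi,w\rangle>\Lambda/10$, independently of the $G_i$. By Markov's inequality, $\|\sum_{i\in J}w_iG_i\|_2\le4\mu$ with conditional probability at least $3/4$. Then (13) gives $\Delta>\Lambda/10-4\sqrt2\,\omega_f/\sqrt p>0$. ∎

Let $\Lambda_p$ denote a median of $\omega(\mathcal W_J)$ for $p$-random $J$. Together, the two theorems identify $\Lambda_p$, at $p\asymp K^{-2}$, as the scale of the largest recoverable width.

**Corollary 1.** *For $K\ge C$ there are $p_1,p_2\asymp K^{-2}$ with the following property. Suppose that $m\ge2$, that $\omega_g\le\sqrt m/2$, and that (9) holds with probability at least $1/2$ for $p_1$-random $J$.*

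*(a) If $\omega_f\ge C_K\Lambda_{p_1}$, the truth is dominated with probability at least $0.95$, for every $K$-ensemble and every $f$.*

*(b) If $f$ is given by (12) and $\omega_f\le c\Lambda_{p_2}/K$, some $K$-ensemble gives exact noiseless recovery with probability at least $1/8$.*

*Proof.* Take $p_1=1/(24\kappa^2)$. The random set in Theorem 2 can be coupled to contain six independent $p_1$-random sets. By monotonicity, $q\le2\cdot2^{-6}$ for $\Lambda=\Lambda_{p_1}$. Decomposing $G$ into its projections onto $\mathcal N_g$ and $\overline{\mathcal T_g}$ gives
$$\Lambda_{p_1}\ge\omega(\mathcal N_g\cap\mathbb B_2^m)\ge\sqrt{m-1}-\omega_g\ge\sqrt m/5.$$
Part (a) follows from Theorem 2. Part (b) is Theorem 3 with $p_2=C^2/K^2$. ∎

*Remark 2.* The width $\omega_g$ does not determine the answer. For $g=\|\cdot\|_\infty$ and $v^\star\in\{\pm1\}^m$, we have $\omega_g^2\approx m/2$. Use signs $\xi_i$ in (14). If some $i\notin J$ has $\xi_i=v_i^\star$, then $w=v_i^\star e_i$ gives $\Delta=1$. Noiseless recovery therefore succeeds with probability at least $1-((1+p)/2)^m$, for arbitrarily large $\omega_f$. Sparse corruption can have a far smaller $\omega_g$, yet it does restrict $\omega_f$, as we show next.

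### C. Sparse Corruption

In the rest of this section, $g=\|\cdot\|_1$, the support $S$ of $v^\star$ has size $s<m$, and $\sigma=\operatorname{sign}(v^\star)$. Every subgradient equals $\sigma$ on $S$. Thus $\mathcal W_J\subset|S\cap J|^{-1/2}[-1,1]^m$, and Theorem 2 gives the order $m\gtrsim\sqrt s\,\omega_f$ when $s\gtrsim\ell$. A direct argument gives the constant.

**Theorem 4 (Best-Case Threshold).** *Let $\varepsilon\in(0,1)$. Each conclusion below holds with probability at least $1-C_{K,\varepsilon}\exp(-c_{K,\varepsilon}\min\{s,\omega_f^2\})$.*

*(a) For every $K$-ensemble and every norm $f$, the truth is dominated if $s\ge C_{K,\varepsilon}\ell$ and*
$$m-s\le(1-\varepsilon)\sqrt s\,\omega_f.$$

*(b) Take (12) with $\theta\le\varepsilon/20$. Take (14) with signs $\xi_i$ and $p=\varepsilon/20$, so that $K=C/\sqrt\varepsilon$. If*
$$m-s\ge(1+\varepsilon)\sqrt s\,\omega_f,$$
*then (2) and (3) are exact for $\delta=0$, and in general $\|\hat x-x^\star\|_2\le15\delta m/(\varepsilon(m-s))$.*

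*Proof.* We may assume that $s$ and $\omega_f$ exceed large constants depending on $K$ and $\varepsilon$. Put $k=m-s$.

(a) Apply (8) to $w=\sigma$, with accuracy $\varepsilon/4$ and $t^2=c_{K,\varepsilon}\min\{s,\omega_f^2\}$. With the stated probability there is $a\in\mathcal T_f\cap\mathbb B_2^n$, depending only on the rows in $S$, such that
$$\langle\sigma,Aa\rangle\ge(1-\varepsilon/2)\sqrt s\,\omega_f. \tag{15}$$
Given $a$, the variables $|\langle X_i,a\rangle|$ for $i\notin S$ are independent and $K$-sub-Gaussian, with means at most one. By Hoeffding's inequality, their sum is at most $k+\varepsilon\sqrt s\,\omega_f/4$, except with probability
$$2\exp\big(-c_{K,\varepsilon}s\omega_f^2/k\big)\le2\exp\big(-c_{K,\varepsilon}\min\{s,\omega_f^2\}\big).$$
Every $w\in\partial g(v^\star)$ then satisfies $\langle w,Aa\rangle\ge\varepsilon\sqrt s\,\omega_f/4>0$, and Lemma 1 applies.

(b) Let $w$ equal $\sigma$ on $S$, $\xi$ on $S^c\setminus J$, and zero on $J\setminus S$. Then $w\in\partial g(v^\star)$, and
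$$\langle\xi,w\rangle=|S^c\setminus J|+\langle\sigma,\xi\rangle,\qquad\sum_{i\in J}w_iG_i=\sqrt{|S\cap J|}\,G'$$
for a standard Gaussian $G'$. We have $k\ge\sqrt s\,\omega_f$ and $\mu\ge\omega_f-1$. Hence Hoeffding's inequality and Gaussian concentration give, with the stated probability,
$$|S^c\setminus J|\ge(1-2p)k,\quad|\langle\sigma,\xi\rangle|\le pk,\quad|S\cap J|\le(1+p)ps,\quad\|G'\|_2\le(1+p)\mu.$$
By (13) and $\theta\le p$,
$$\Delta\ge(1-3p)k-(1+p)^2\sqrt s\,\omega_f\ge\Big(1-3p-\frac{(1+p)^2}{1+\varepsilon}\Big)k\ge\frac{\varepsilon k}5.$$
Apply Lemma 2 with $\|w\|_2\le\sqrt m$. ∎

*Remark 3.* If $s=\rho m$, part (a) shows that every ensemble needs $m\ge(1-\varepsilon)^2\rho\,\omega_f^2/(1-\rho)^2$. In the other direction, take $s\asymp\omega_f$ and $n$ polynomial in $\omega_f$. The best-case sample size then has order $\omega_f^{3/2}$, whereas (6) asks for $\omega_f^2$.

*Remark 4.* The condition $s\gtrsim\log n$ is needed, and so is (9). Let $f=\|\cdot\|_1$ and $x^\star=(1,0)$, so that $\omega_f\ge c\sqrt{\log n}$. In (14), take $p=1/2$ and let both $\xi_i$ and the coordinates of $G_i$ be random signs. For the certificate of part (b) and any $a\in\mathcal T_f$,
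$$-\langle w,Aa\rangle\ge\big(|S^c\setminus J|-s-\sqrt2\,s\big)|a_0|.$$
So $m=7s$ gives exact recovery with probability at least $1-e^{-cs}$, for every $n$.

### D. Stable Recovery

The guarantee in [1, Theorem 2] controls the joint error in $(x,v)$ through a restricted singular value of $[\Phi,I]$. For this stronger conclusion, no ensemble improves on $\omega_f^2$.

**Theorem 5.** *Let $s\ge C_K\ell$. For every $K$-ensemble and every norm $f$, with probability at least $1-C_K\exp(-c_K\min\{s,\omega_f^2\})$,*
$$\inf\big\{\|\Phi a+b\|_2:\ a\in\mathcal T_f,\ b\in\mathcal T_g,\ \|a\|_2^2+\|b\|_2^2=1\big\}\le\frac{4\sqrt m}{\omega_f}.$$
*On the same event, for $z=0$ and all sufficiently small $\delta>0$, every solution of (3) satisfies $\|\hat v-v^\star\|_2\ge\delta\omega_f/(4\sqrt m)$.*

*Proof.* As in (15), choose $a\in\mathcal T_f\cap\mathbb B_2^n$, depending only on the rows in $S$, with $\langle\sigma,Aa\rangle\ge\sqrt s\,\omega_f/2$. Put $b=-(\Phi a)_S$. Fact 4, applied to $\{a\}$ and the other rows, gives $\|\Phi a+b\|_2\le2$ except with probability $e^{-c_Km}$. Moreover,
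$$\langle\sigma,b\rangle\le-\sqrt s\,\omega_f/(2\sqrt m).$$
Since $b$ is supported on $S$, it follows that $b\in\mathcal T_g$ and $\|b\|_2\ge\omega_f/(2\sqrt m)$. This proves the first claim.

For small $\delta$, the pair $(x^\star+\delta a/2,\ v^\star+\delta b/2)$ is feasible for (3), with objective value $g(v^\star)+\delta\langle\sigma,b\rangle/2$. Hence
$$\langle\sigma,\hat v-v^\star\rangle\le g(\hat v)-g(v^\star)\le-\delta\sqrt s\,\omega_f/(4\sqrt m).$$
The Cauchy–Schwarz inequality gives the second claim. ∎

### E. Are the Procedures Equivalent?

Chen and Liu choose $\lambda^\star=\lambda_2^\star/\lambda_1^\star$, where $\lambda_1^\star$ minimizes $\mathbb E\operatorname{dist}^2(G,t\,\partial f(x^\star))$ over $t>0$ and $\lambda_2^\star$ is defined likewise from $g$. They observe that their sufficient conditions for (2)–(4) then nearly agree. The actual sample sizes need not agree.

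In the example of Theorem 4(b), the two stationarity equations read
$$\theta\lambda_1^\star=\mathbb E\big(\|G'\|_2-\lambda_1^\star/\theta\big)_+,\qquad s\lambda_2^\star=(m-s)\,\mathbb E\big(|\gamma|-\lambda_2^\star\big)_+,$$
where $\gamma\sim N(0,1)$. The first gives $\lambda_1^\star\ge\theta\mu/(1+\theta^2)\ge(\omega_f-1)/2$. Since $\mathbb E(|\gamma|-t)_+\le e^{-t^2/2}$, the second gives $\lambda_2^\star\le\sqrt{2\log(em/s)}$.

The direction $(-x^\star,\Phi x^\star)$ preserves the measurements. It decreases $f$ at rate one and increases $g$ at rate at most $\sqrt m$. So the truth cannot solve (4) when $\lambda\sqrt m<1$. With $\lambda=\lambda^\star$, failure is therefore certain whenever
$$8m\log(em/s)<(\omega_f-1)^2.$$
For $s\asymp\omega_f$, the constrained procedures succeed with $O(\omega_f^{3/2})$ measurements, while (4) with $\lambda^\star$ needs $m\gtrsim\omega_f^2/\log\omega_f$.

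## V. Conclusion

We have bounded how far the guarantees of [1] can be improved by the choice of sub-Gaussian ensemble. With $s\gtrsim\log n$ sparse corruptions, the best case for exact recovery is $m=s+\sqrt s\,\omega_f$, while joint stability of (3) always needs order $\omega_f^2$ measurements. For other corruption norms satisfying the hypotheses of Corollary 1, the truncated normal cone governs the answer. The exact constant for a fixed $K$, and the best case among ensembles chosen without knowledge of the signal, remain open.

## Appendix A: Latent Covariances and Gaussian Interpolation

**Lemma 3.** *Let $X$ be centered with $\|X\|_{\psi_2}\le K$. There is a random $\kappa$-Lipschitz map $\Theta:\mathbb R^n\to\mathbb R^n$ such that, for an independent $Z\sim N(0,I)$, we have $\Theta(Z)\sim N(0,\kappa^2I)$, and $\mathbb E_Z\Theta(Z)$ has the law of $X$.*

*Proof.* Take finite $\sigma$-fields $\mathcal F_k$ increasing to $\sigma(X)$. By Fact 1 and Jensen's inequality, Fact 2 applies to $\mathbb E[X\mid\mathcal F_k]$. It yields a random map $\Theta_k$ with the required properties for that vector.

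Give the $\kappa$-Lipschitz maps the topology of locally uniform convergence. Since $\|\Theta_k(0)\|_2\le\|\Theta_k(Z)\|_2+\kappa\|Z\|_2$, the laws of the $\Theta_k$ are tight by the Arzelà–Ascoli theorem. Both $\Theta\mapsto\mathbb E_Z\Theta(Z)$ and $(\Theta,z)\mapsto\Theta(z)$ are continuous. Any subsequential limit therefore has the required properties. ∎

Take independent maps $\Theta_i$ for the rows, and independent standard Gaussian vectors $Z_i$. Set
$$X_i=\mathbb E_Z\Theta_i(Z_i),\qquad R_i=\Theta_i(Z_i)-X_i,\qquad D_i=\kappa^2I-\mathbb E_ZR_iR_i^\top.$$
The Gaussian Poincaré inequality gives $0\preceq D_i\preceq\kappa^2I$. The law of total covariance gives $\mathbb ED_i=\mathbb EX_iX_i^\top=I$.

A random symmetric matrix $\Gamma$ is a *Stein kernel* for $R$ if
$$\mathbb E\langle R,\nabla F(R)\rangle=\mathbb E\langle\Gamma,\nabla^2F(R)\rangle$$
for all smooth $F$ with bounded first and second derivatives. For Lipschitz $\phi,\psi$ and an independent copy $Z'$ of $Z$, the Gaussian covariance identity (see [12]) states that
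$$\operatorname{Cov}(\phi(Z),\psi(Z))=\int_0^1\mathbb E\big\langle\nabla\phi(uZ+\sqrt{1-u^2}Z'),\nabla\psi(Z)\big\rangle\,du.$$
Given $\Theta_i$, it shows that $R_i$ has a Stein kernel $\Gamma_i$, namely the symmetric part of
$$\Big(\int_0^1\mathbb E_{Z'}\nabla\Theta_i(uZ_i+\sqrt{1-u^2}Z')\,du\Big)\nabla\Theta_i(Z_i)^\top.$$
Here $\nabla\Theta_i$ is the Jacobian. We have $\|\Gamma_i\|\le\kappa^2$ and $\mathbb E_Z\Gamma_i=\kappa^2I-D_i$. By independence, $\sum_iw_i^2\Gamma_i$ is a Stein kernel for $\sum_iw_iR_i$, given the maps.

Now fix $T\subset\mathbb B_2^n$. Write $h=h_T$, $\omega=\omega(T)$ and
$$\Psi(y,\Sigma)=\mathbb Eh(y+\Sigma^{1/2}G).$$
This function is convex and $1$-Lipschitz in $y$. Jensen's inequality and the subadditivity of $h$ give
$$0\le\Psi(y,\Sigma+u^2I)-\Psi(y,\Sigma)\le u\omega\qquad(u\ge0). \tag{16}$$

**Lemma 4.** *If an integrable vector $R$ has a bounded Stein kernel $\Gamma$, then for all $y$ and all $\Sigma_0,\Sigma\succeq0$,*
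$$|\mathbb E\Psi(y+R,\Sigma_0)-\Psi(y,\Sigma_0+\Sigma)|\le\omega\sqrt{2\,\mathbb E\|\Gamma-\Sigma\|}.$$
*In particular, for $\Sigma,\Sigma'\succeq0$,*
$$|\Psi(y,\Sigma)-\Psi(y,\Sigma')|\le\omega\sqrt{2\|\Sigma-\Sigma'\|}. \tag{17}$$

*Proof.* For $u>0$, the function $F(x)=\Psi(y+x,\Sigma_0+u^2I)$ is smooth and convex. Let $\tilde G$ be an independent copy of $G$. Since $\nabla h$ lies in the closed convex hull of $T$, integration by parts gives
$$\operatorname{tr}\nabla^2F(x)=u^{-1}\mathbb E\big\langle G,\nabla h(y+x+\Sigma_0^{1/2}\tilde G+uG)\big\rangle\le\omega/u.$$
For $R_\alpha=\sqrt\alpha R+\sqrt{1-\alpha}\,\Sigma^{1/2}G$, positivity of the Hessian implies
$$\Big|\frac d{d\alpha}\mathbb EF(R_\alpha)\Big|=\frac12\big|\mathbb E\langle\Gamma-\Sigma,\nabla^2F(R_\alpha)\rangle\big|\le\frac\omega{2u}\mathbb E\|\Gamma-\Sigma\|.$$
Integrate over $\alpha\in(0,1)$, add the smoothing error $u\omega$ from (16), and optimize over $u$. For (17), take $\Sigma_0=0$ and $R\sim N(0,\Sigma')$. ∎

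## Appendix B: Proof of Theorem 1

A block of rows becomes exactly Gaussian when its residuals $R_i$ are added, and the sum of these residuals is itself nearly Gaussian. A small amount of Gaussian noise therefore lets us replace one block by a Gaussian vector. The noise is still present afterwards, so it can be reused for the next block.

Set $L=\lceil16\kappa^2/\varepsilon^2\rceil$ and $\eta=\varepsilon^2/(400L^3)$. Let
$$\mathcal E=\{w:\|w\|_2=1,\ \sqrt\ell\,\|w\|_\infty\le c_1\},$$
where $c_1=c_1(K,\varepsilon)$ is sufficiently small. For $w\in\mathcal E$ and a partition $B_1,\dots,B_L$ of $[m]$, put
$$r_j=\sum_{i\in B_j}w_i^2,\qquad M_j=\sum_{i\in B_j}w_i^2D_i,\qquad Y_j=\sum_{k>j}\sum_{i\in B_k}w_iX_i.$$
Thus $Y_0=A^\top w$ and $Y_L=0$. Call the partition *balanced* if, for all $j$,
$$\kappa^2|r_j-1/L|\le\eta\quad\text{and}\quad\|M_j-M_w/L\|\le\eta.$$

Suppose each index is assigned independently to a uniformly random block. Apply Fact 3 to the matrices $(\mathbf 1\{i\in B_j\}-1/L)w_i^2D_i$, and to the corresponding scalars. For every realization of the $D_i$,
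$$\mathbb P\{\text{the partition is not balanced}\}\le4nL\exp\Big(-\frac{\eta^2}{8\kappa^4\|w\|_\infty^2}\Big)<1. \tag{18}$$

**Step 1: One vector and one partition.**

**Lemma 5.** *Fix $w\in\mathcal E$, a partition, and $u\ge0$. Outside an event of probability $2Le^{-u^2/2}$, either the partition is not balanced or*
$$|h(A^\top w)-\Psi(0,M_w)|\le\varepsilon\omega/2+\kappa\sqrt L\,u. \tag{19}$$

*Proof.* Define $H_j=\Psi\big(Y_j,(\kappa^2I+jM_w)/L\big)$ for $0\le j\le L$. By (16), both $H_0-h(A^\top w)$ and $H_L-\Psi(0,M_w)$ lie in $[0,\kappa\omega/\sqrt L]$. Hence
$$|h(A^\top w)-\Psi(0,M_w)|\le|H_0-H_L|+\varepsilon\omega/4. \tag{20}$$

For each $j\ge1$, fix another block index $j'\ne j$. Put $N_j=\sum_{i\in B_j}w_i\Theta_i(Z_i)$ and
$$V_j=\mathbb E_Z\Psi(Y_j+N_j,\ jM_{j'}).$$
We evaluate $V_j$ in two ways.

First, condition on the maps outside $B_j$. This fixes $Y_j$ and $M_{j'}$, while $N_j\sim N(0,\kappa^2r_jI)$. By Gaussian concentration, $\Psi(Y_j+N_j,jM_{j'})$ is sub-Gaussian with variance proxy $\kappa^2r_j$ around its mean
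$$V_j'=\Psi(Y_j,\ jM_{j'}+\kappa^2r_jI).$$
By Jensen's inequality, its conditional expectation $V_j$ obeys the same bound on the moment generating function. Thus, except with probability $2e^{-u^2/2}$,
$$|V_j-V_j'|\le\kappa\sqrt{r_j}\,u.$$

Second, condition on all the maps. Then $Y_j+N_j=Y_{j-1}+\sum_{i\in B_j}w_iR_i$. The last sum has Stein kernel $\Gamma=\sum_{i\in B_j}w_i^2\Gamma_i$, with mean $\kappa^2r_jI-M_j$. By Fact 3 and the choice of $c_1$,
$$\mathbb E_Z\|\Gamma-\mathbb E_Z\Gamma\|\le C\kappa^2\sqrt\ell\,\|w\|_\infty\le\eta.$$
Lemma 4 gives $|V_j-V_j''|\le\omega\sqrt{2\eta}$, where
$$V_j''=\Psi(Y_{j-1},\ jM_{j'}+\kappa^2r_jI-M_j).$$

If the partition is balanced, the covariances in $V_j'$ and $V_j''$ are within $2L\eta$ of those in $H_j$ and $H_{j-1}$, respectively. By (17),
$$|H_j-H_{j-1}|\le\kappa\sqrt{r_j}\,u+5\omega\sqrt{L\eta}.$$
Summing over $j$ gives $|H_0-H_L|\le\kappa\sqrt L\,u+\varepsilon\omega/4$. Combine this with (20). ∎

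**Step 2: Proof of part (b).** Normalize $\|w\|_2=1$. The hypothesis implies $w\in\mathcal E$. Draw a random partition independently of the maps. By (18) and Fact 3, it is balanced and $\|M_w-I\|\le\eta$, except with probability $e^{-t^2}/2$. Apply Lemma 5 with $u=C_{K,\varepsilon}(1+t)$. Finally, (17) gives $|\Psi(0,M_w)-\omega|\le\omega\sqrt{2\eta}\le\varepsilon\omega/2$, which proves (8).

**Step 3: Proof of part (a).** By homogeneity it suffices to treat unit vectors. Note that $\Psi(0,M_w)=\omega(M_w^{1/2}T)$. By Fact 4, except with probability $e^{-t^2}/2$,
$$\sup_{a\in T}\|Aa\|_2\le C_1K^2(\sqrt m+\omega+t). \tag{21}$$

Choose $\nu=\nu(K,\varepsilon)\in(0,1)$ with $C_1K^2\nu+2\kappa\sqrt\nu\le\varepsilon/2$. Take a $\nu$-net of $\mathcal E$, contained in $\mathcal E$, with at most $(3/\nu)^m$ points. Apply Lemma 5 to every net point and each of the $L^m$ partitions, with $u=C_{K,\varepsilon}(\sqrt m+t)$. The total exceptional probability is at most $e^{-t^2}/2$. By (18), every net point has a balanced partition, whatever the realization. So (19) holds on the whole net.

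Let $w\in\mathcal E$ be within $\nu$ of a net point $w'$. Then $\|M_w-M_{w'}\|\le2\kappa^2\nu$. By (17) and (21), passing from $w'$ to $w$ adds at most
$$2\kappa\sqrt\nu\,\omega+C_1K^2\nu(\sqrt m+\omega+t)$$
to the error. This proves (7) on $\mathcal E$.

For a unit vector $w\notin\mathcal E$, we have $\omega\le c_1^{-1}\omega\sqrt\ell\,\|w\|_\infty$. In that case (7) follows from (21) and $0\le\Psi(0,M_w)\le\kappa\omega$, after enlarging $C_{K,\varepsilon}$. ∎

## References

[1] J. Chen and Y. Liu, "Stable recovery of structured signals from corrupted sub-Gaussian measurements," arXiv:1709.05827.

[2] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

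[4] H. Jeong, X. Li, Y. Plan, and Ö. Yılmaz, "Sub-Gaussian matrices on sets: Optimal tail dependence and applications," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[6] H. Zhang, Y. Liu, and H. Lei, "On the phase transition of corrupted sensing," arXiv:1705.07539.

[7] Z. Sun, W. Cui, and Y. Liu, "Phase transitions in recovery of structured signals from corrupted measurements," arXiv:2101.00599.

[8] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," arXiv:1511.09433.

[9] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[10] D. Hua, A. Song, and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908.

[11] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

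[12] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[13] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, vol. 48, 2020.

[14] "A quantitative reverse Hargé inequality and applications in convex geometry," arXiv:2612.43060.

[15] D. Bartl and S. Mendelson, "Optimal non-gaussian Dvoretzky–Milman embeddings," arXiv:2309.12069.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
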